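# The Number of Distinct Minimizers in Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Labeled observations arrive one at a time, and after each of them the empirical risk minimizer over a fixed class of classifiers is recomputed. We ask how many different classifiers occur among the first $n$ minimizers.

For classifiers with $K$ thresholds, under conditions that give cube root asymptotics, the expected number of changes of the minimizer is at least of order $n^{1/3}$. We show that the expected number of distinct values is only $K^2\log^3n$, up to universal constants, and that no way of resolving ties gives a smaller order. The wait for the next change after time $n$ has order $n/\log^2n$.

We also prove a polylogarithmic bound without regularity assumptions. For every class of VC dimension $d$ and every distribution, the expected number of distinct minimizers is $O(d^5\log^6n)$.

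**Keywords:** classification theory, cube root asymptotics, follow the leader, stability, threshold-based classifiers

## 1. Introduction

A learner that is retrained on every new example produces a sequence of classifiers. Limit theory describes a single term of this sequence. This paper is about the set of all its terms.

Let $(X_1,Y_1),(X_2,Y_2),\ldots$ be independent with common law $P$, where $X_i\in\mathcal X$ has law $G$ and $Y_i\in\{-1,1\}$. Let $\mathcal H$ be a class of classifiers $h:\mathcal X\to\{-1,1\}$ of VC dimension at most $d$, with $1\le d<\infty$. Write
$$L(h)=P(h(X)\ne Y),\qquad L_n(h)=\frac1n\sum_{i=1}^n\mathbb 1(h(X_i)\ne Y_i).$$
Since $L_n$ usually has many minimizers, we fix a linear order on $\mathcal H$ and let $\hat h_n$ be the first minimizer. We assume that it exists for every finite sample. Examples are the largest optimal value of a single threshold, and the first minimizer in a fixed list of rational parameter values. Our object is
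$$R_n=\#\{\hat h_1,\ldots,\hat h_n\}.$$
For a smooth loss the corresponding count can equal $n$, as the sample mean shows. For the classification loss it turns out to be polylogarithmic.

Mohammadi and van de Geer (2005) derived the limit law of $\hat h_n$ for thresholds and for smooth parametric boundaries, using the theorem of Kim and Pollard (1990). Work on stability compares minimizers from nearby samples; see Kutin and Niyogi (2002) and Rubinstein and Simma (2010). The closest result of this kind is due to Caponnetto and Rakhlin (2006): for Donsker classes, $o(\sqrt n)$ further observations move the minimizer by $o_{\mathbf P}(1)$ in $L_2$. In online learning, $\hat h_n$ is called the leader. Devroye et al. (2013) bound the number of changes of leader among independent random walks. Gofer et al. (2013) obtain regret bounds in terms of the number of distinct leaders, which they treat as a parameter of the problem. Counting changes cannot give a polylogarithmic bound on $R_n$, as we will see in Subsection 2.1, and we know of no earlier bound of this kind for noisy labels.

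Section 2 treats the models of Mohammadi and van de Geer (2005). It gives an upper bound of order $\log^3n$, with a matching lower bound for thresholds. Section 3 removes all assumptions on $P$. The results of Section 2 are proved in Section 4.

Throughout, $n\ge2$, $\ell=\log n$ and $D(h,h')=G(h\ne h')$. The letters $c$ and $C$ denote positive universal constants that may change from line to line. Constants implicit in $O(\cdot)$ may depend on the model. We make the usual measurability assumptions.

## 2. Logarithmic Asymptotics

We begin with a heuristic for one threshold. The error count is a random walk in the position of the threshold. At a distance of $i$ observations from its minimum, it lies about $\sqrt i$ above the minimum. Enlarging the sample by a fraction $\delta$ perturbs this difference by about $\sqrt{\delta i}$. The minimum is therefore overturned at distance of order $i$ with probability about $\sqrt\delta$, whatever $i$ is. There are about $\log n$ dyadic values of $i$, so a new minimizer appears when $\delta\approx1/\log^2n$. It takes about $\log^3n$ such enlargements to reach sample size $n$.

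To state the upper bound, fix $0<\eta\le1$ and put $\mathcal H_\eta=\{h\in\mathcal H:L(h)\le\inf L+\eta\}$. Let $\theta\ge1$ satisfy
$$G\{x:\ h'(x)\ne h(x)\text{ for some }h'\in\mathcal H_\eta\text{ with }D(h,h')\le r\}\le\theta r\tag{1}$$
for all $h\in\mathcal H_\eta$ and $r>0$. Thus $\theta$ bounds the capacity function of Alexander (1987), also known as the disagreement coefficient (Hanneke, 2007).

**Theorem 1** *Under (1),*
$$\mathbb ER_n\le C\theta d\log^3n+C\eta^{-2}d\log n.$$

### 2.1 One-Dimensional Feature Space

Let $\mathcal X=[0,1]$, $F_0(x)=P(Y=1\mid X=x)$ and $U_K=\{a\in[0,1]^K:a_1<\cdots<a_K\}$. For $a\in U_K$, the classifier $h_a$ equals $-1$ to the left of $a_1$, is right continuous, and changes sign at each $a_k$. We identify $h_a$ with $a$. This class has VC dimension at most $K$.

**Assumption A:** $F_0(0)<1/2$. The risk $L$ is continuous on the closure of $U_K$ and has a unique minimizer $a^*$ there, which is an interior point. Near each $a_k^*$, the function $F_0$ has a continuous non-zero derivative and $G$ has a continuous positive density.

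The model may be misspecified. Under Assumption A we have $F_0(a_k^*)=1/2$, and $L$ grows quadratically around $a^*$. Theorem 1 and Corollary 2 of Mohammadi and van de Geer (2005) show that, for any choice of minimizers $\hat a_n$,
$$n^{1/3}(\hat a_n-a^*)\to^{\mathcal L}U,\qquad n^{2/3}[L(\hat a_n)-L(a^*)]\to^{\mathcal L}U^T\mathcal VU/2.\tag{2}$$
Here $\mathcal V$ is positive definite, and each coordinate of $U$ minimizes a two-sided Brownian motion plus a parabola. In particular, $U\ne0$ almost surely.

The minimizer changes often. If $\hat h_m=\hat h_{m-1}$, the minimal error count increases at step $m$ by exactly $\mathbb 1(\hat h_{m-1}(X_m)\ne Y_m)$. Otherwise it does not decrease. Summing over $m$, as in Kalai and Vempala (2005), gives
$$\mathbb E\#\{2\le m\le n:\hat h_m\ne\hat h_{m-1}\}\ge\sum_{m<n}[\mathbb EL(\hat h_m)-L(a^*)]-1.$$
By (2) and Fatou's lemma, the right-hand side is at least of order $n^{1/3}$.

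The next theorem shows that few of these changes lead to a new classifier. Let $R_n^-$ be the smallest size of a set that contains a minimizer of $L_m$ for every $m\le n$. This set may be chosen with hindsight, so $R_n^-$ is a lower bound for every way of resolving ties.

**Theorem 2** *Under Assumption A, for all sufficiently large $n$,*
$$cK^2\log^3n\le\mathbb ER_n^-\le\mathbb ER_n\le CK^2\log^3n.$$
*Moreover, for every $\varepsilon>0$,*
$$\limsup_{n\to\infty}\mathbf P(R_n^-\le\varepsilon K^2\log^3n)\le C\varepsilon.$$

The constants do not depend on $K$ or $P$. In this model one can take $d=K$ and $\theta=2K$, so the leading term in Theorem 1 is attained. The proof also determines how long a minimizer lasts.

**Corollary 3** *Let $W_n=\min\{j\ge1:\hat h_{n+j}\ne\hat h_n\}$. Under Assumption A, both $W_n\log^2n/n$ and its reciprocal are $O_{\mathbf P}(1)$.*

### 2.2 Higher-Dimensional Feature Space

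Let the feature $x=(u,v)$, with $v\in\mathbb R$, have density $g$. Consider a VC class of classifiers $h_a(u,v)=2\mathbb 1(v\le k_a(u))-1$, $a\in\mathbb R^r$. Suppose that $L(a)\to\inf L$ implies $a\to a^*$. Suppose also that, for $a$ and $b$ near $a^*$,
$$|k_a(u)-k_b(u)|\le\kappa(u)\|a-b\|,\qquad D(h_a,h_b)\ge\gamma\|a-b\|,$$
where $\gamma>0$ and $\int\kappa(u)\sup_vg(u,v)\,du<\infty$.

For small $\eta$, the set in (1) with radius $r'$ lies in the strip $|v-k_a(u)|\le\kappa(u)r'/\gamma$. Hence (1) holds with a finite $\theta$, and Theorem 1 gives $\mathbb ER_n=O(\log^3n)$. We do not prove a matching lower bound in this case.

## 3. Other Model Classes

Condition (1) can fail, for instance when the model has more thresholds than the Bayes classifier. The following result does not need it.

**Theorem 4** *For every class of VC dimension at most $d$ and every $P$,*
$$\mathbb ER_n\le Cd^5\log^6n.$$

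By Theorem 2, no such bound can be of smaller order than $d^2\log^3n$. We leave the optimal exponents open.

### 3.1 Continuous Time

The notation of this subsection is also used in Section 4. Let the observations $z=(x,y)$ arrive at the times of an independent Poisson process of rate one. Write $\omega_s$ for the unordered sample at time $s$, viewed as a counting measure. Let $e_s(h)$ be the number of errors of $h$ on $\omega_s$, and call the first minimizer $A(\omega_s)$ the *leader*. At least $n$ points have arrived by time $2n$ with probability at least $1/2$, so
$$\mathbb ER_n\le2\,\mathbb E\#\{A(\omega_s):s\le2n\}.\tag{3}$$

Because the loss is binary and the order is fixed,
$$A(\omega+z)\ne A(\omega)\ \Longrightarrow\ A(\omega)\text{ errs on }z\text{ and }A(\omega+z)\text{ does not}.\tag{4}$$
Indeed, in every other case $z$ would not improve the standing of $A(\omega+z)$ against $A(\omega)$.

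Put $\Lambda=C_0d\ell$, with $C_0$ a large universal constant. Let $\Omega$ be the event that the following hold for all intervals $J\subset[0,4n]$ and all $h,h'\in\mathcal H$, where $e_J$ counts errors among the arrivals in $J$:
$$\big|e_J(h)-e_J(h')-|J|[L(h)-L(h')]\big|\le\sqrt{\Lambda|J|D(h,h')}+\Lambda,\tag{5}$$
$$\#\{\text{arrivals in }J\text{ with }h(x)\ne h'(x)\}\le2|J|D(h,h')+\Lambda.\tag{6}$$

Then $\mathbf P(\Omega^c)\le n^{-10}$. To see this, recall the relative deviation inequality (Boucheron et al., 2005, Section 5.1). For $N$ independent points with law $Q$ and a class of sets of VC dimension $d'$, with probability at least $1-\alpha$ every set $S$ in the class contains $NQ(S)$ points, up to an error of at most $C(\sqrt{NQ(S)\xi}+\xi)$. Here $\xi=d'\log(2N)+\log(1/\alpha)$. Apply this, given the number $N$ of arrivals in $[0,4n]$, to the sets $J\times\{h\text{ errs and }h'\text{ does not}\}$. These have VC dimension at most $Cd$. Finally use that $|N-4n|\le C\sqrt{n\ell}$ with the required probability.

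By Haussler (1995), every subclass of $\mathcal H$ contains a net $\mathcal N$ of $D$-radius $1/(2n)$ with $|\mathcal N|\le e^{\Lambda/2}$. We write $\pi h$ for a net point nearest to $h$.

### 3.2 The Distribution-Free Bound

We first construct a penalty under which every classifier can be singled out by a small push in its own direction. The equal-mass cells in the proof are those of Aurenhammer et al. (1998). The bound on their barycenters is the Gaussian form of the level-one inequality (Talagrand, 1996).

**Lemma 5** *Let $\mathcal X$ be finite, let $\mu$ be a measure charging every point, and let $\mathcal N$ be a set of distinct classifiers. Put $\varrho(h,h')=\mu(h\ne h')$. There are numbers $\varphi(h)$ and functions $v_h\ge0$ with $\int v_h^2\,d\mu\le2\log|\mathcal N|$ such that, for all $h,h'\in\mathcal N$,*
$$2\int_{h\ne h'}v_h\,d\mu+\varphi(h')-\varphi(h)\ge\tfrac12\sqrt{\varrho(h,h')}.\tag{7}$$

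**Proof** Let $\zeta=(\zeta_x)$ be a standard Gaussian vector, and put $Z_h=\frac12\sum_x\sqrt{\mu(x)}\,h(x)\zeta_x$. Let $E_h$ be the event that $h$ maximizes $Z_h-\varphi(h)$. The convex function $\varphi\mapsto\mathbb E\max_h(Z_h-\varphi(h))$ is at least $-\min\varphi$, so it attains a minimum on $\{\sum_h\varphi(h)=0\}$. Its partial derivatives are $-\mathbf P(E_h)$. At the minimum, therefore, $\mathbf P(E_h)=1/|\mathcal N|$ for all $h$.

Fix $h$ and put $m=\mathbb E(\zeta\mid E_h)$. Jensen's inequality gives
$$e^{\|m\|^2}\le\mathbb E(e^{m^T\zeta}\mid E_h)\le|\mathcal N|e^{\|m\|^2/2}.$$
Thus $v_h(x)=|m_x|/\sqrt{\mu(x)}$ has the required norm. The event $E_h$ is increasing in each $h(x)\zeta_x$, so $|m_x|=h(x)m_x$.

For $h'\ne h$, write $\varrho=\varrho(h,h')$ and put
$$\xi=(Z_h-Z_{h'})/\sqrt\varrho,\qquad\beta=(\varphi(h)-\varphi(h'))/\sqrt\varrho.$$
The variable $\xi$ is standard normal. The function $\mathbf P(E_h\mid\xi)$ vanishes for $\xi<\beta$, and it is nondecreasing by the monotonicity just noted. Hence
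$$\int_{h\ne h'}v_h\,d\mu=\sqrt\varrho\,\mathbb E(\xi\mid E_h)\ge\sqrt\varrho\,\psi(\beta),\qquad\psi(\beta):=\mathbb E(\xi\mid\xi\ge\beta).$$
It remains to check that $2\psi(\beta)-\beta\ge1/2$. For $\beta\le-1/2$ this holds because $\psi\ge0$. Otherwise $2\psi(\beta)-\beta\ge\psi(\beta)\ge\psi(-1/2)>1/2$. ■

**Proof of Theorem 4** We may assume that $P$ has finite support. Indeed, $n$ draws from the empirical measure of a sample of size $M$ have a law within $n^2/M$ of $P^n$ in total variation, and $R_n\le n$. Among classifiers that agree on the support of $G$, at most one is ever selected. Discarding those never selected, we may assume that $\mathcal X$ is this support and that $\mathcal H$ is finite.

Put $\delta=c_1\Lambda^{-4}$ and $b=C_1\Lambda^4$, where the universal constant $c_1$ is small and $C_1$ is large. Fix $1\le t\le2n$, and let $V$ be the set of leaders during $[t,t']$, with $t'=(1+\delta)t$. We will show that
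$$\mathbb E|V|\le C\Lambda.\tag{8}$$
Since $C\ell/\delta$ such windows cover $[1,2n]$, the theorem then follows from (3). Let $\mu=tG$ and $\varrho=tD$, and take a net $\mathcal N$ of $\mathcal H$ as above.

*Step 1: Separated clusters.* We use ball growing (Awerbuch, 1985). Give $h_0\in\mathcal N$ the weight $\mathbb E\#\{h\in V:\pi h=h_0\}$. Take a heaviest remaining net point as center. Choose the least $i\ge0$ for which the remaining weight within $\varrho$-distance $(i+1)b$ is at most twice that within distance $ib$. Then $i\le\log_2|\mathcal N|\le\Lambda$. Make the remaining points of the smaller ball a cluster, remove the larger ball, and repeat.

The clusters have radius at most $\Lambda b$ and mutual distances greater than $b$. They carry at least half the weight, so
$$\mathbb E|V|\le2\sum_{\mathcal C}\mathbb E|V\cap\pi^{-1}\mathcal C|.\tag{9}$$

*Step 2: Few clusters are nearly optimal.* Call $h\in\mathcal C$ *active* at time $s$ if it is the first minimizer of $e_s$ in $\mathcal C$ and
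$$e_s(h)-e_s(h')\le\frac{\sqrt{\varrho(h,h')}}{16\Lambda}\quad\text{for all }h'\text{ in other clusters}.\tag{10}$$
We then also call $\mathcal C$ active. We claim that, for fixed $s\in[t,2t]$, the expected number of active clusters is at most $e^3+1$.

The argument is a form of sprinkling, as used in percolation. Take $v_h$ and $\varphi$ from Lemma 5, so that $\int v_h^2d\mu\le\Lambda$, and put $r_h=\min(v_h,1)/\Lambda$. Modify $\omega_s$ as follows. Delete each point on which $h$ errs with probability $r_h(x)$. Add independent Poisson points with intensity $sr_h\,dP$ on the set where $h$ is correct. The result $\omega^h$ is a Poisson process with intensity $s(1+yh(x)r_h(x))\,dP$. Write $e^h$ for its error counts.

Each modification in $\{h\ne h'\}$ lowers $e(h)-e(h')$ by one. The number of these modifications is Poisson with mean
$$\nu\ge\int_{h\ne h'}r_h\,d\mu\ge\frac1\Lambda\int_{h\ne h'}v_h\,d\mu-1.$$
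It is at least $\nu/2-2\Lambda$, except with probability $e^{-2\Lambda}$. These exceptional probabilities sum to at most one over all pairs $h,h'$. Outside the exceptional events, if $h$ is active, then (7) and (10) give
$$e^h(h)-e^h(h')\le\frac{\varphi(h')-\varphi(h)}{4\Lambda}-\frac{\sqrt{\varrho(h,h')}}{16\Lambda}+3\Lambda<\frac{\varphi(h')-\varphi(h)}{4\Lambda}$$
for all $h'$ in other clusters. The last step uses $\varrho(h,h')>b$.

Thus $\omega^h$ belongs to the set $B_h$ of samples for which $h$ is the first minimizer in its own cluster and has a strictly smaller value of $e+\varphi/(4\Lambda)$ than all points of other clusters. The sets $B_h$ are disjoint.

The $\Lambda$-th moment of the likelihood ratio of $\omega^h$ to $\omega_s$ is
$$\exp\Big(s\int\big[(1+yhr_h)^\Lambda-1-\Lambda yhr_h\big]dP\Big)\le\exp\Big(s\Lambda^2\int r_h^2\,dG\Big)\le e^{2\Lambda}.$$
By Hölder's inequality and disjointness,
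$$\sum_h\mathbf P(\omega^h\in B_h)\le e^2\sum_h\mathbf P(\omega_s\in B_h)^{1-1/\Lambda}\le e^2|\mathcal N|^{1/\Lambda}\le e^3.$$
This proves the claim.

*Step 3: Visited clusters are active.* Work on $\Omega$. Suppose that $\tilde h\in\pi^{-1}\mathcal C$ is the leader at some time $s_0\in[t,t']$. Let $s\in\{t,t'\}$, let $h$ be the first minimizer of $e_s$ in $\mathcal C$, and let $h'$ belong to another cluster.

Put $F(s)=e_s(\tilde h)-e_s(h')$. Since $F(s_0)\le0$, we have $F(s)\le F(s)-(s/s_0)F(s_0)$. The drift cancels in this expression, so (5) gives
$$F(s)\le C\sqrt{\delta\Lambda\varrho(\tilde h,h')}+C\Lambda.$$
Also, $\varrho(\tilde h,h')\le1+2\Lambda b+\varrho(h,h')\le4\Lambda\varrho(h,h')$. By (6), $e_s(h)\le e_s(\pi\tilde h)\le e_s(\tilde h)+C\Lambda$. Therefore
$$e_s(h)-e_s(h')\le C\Lambda\sqrt{\delta\varrho(h,h')}+C\Lambda.$$
This implies (10), by the choice of $c_1$ and $C_1$. So $\mathcal C$ is active at both $t$ and $t'$.

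*Step 4: Changes within a cluster.* Consider the leader within the subclass $\pi^{-1}\mathcal C$. The number $|V\cap\pi^{-1}\mathcal C|$ is at most one plus the number of its changes during $[t,t']$. By (4), at each change either the old or the new leader of the subclass disagrees with the center $h_0$ of $\mathcal C$ at the arriving point.

Given $\omega_t$, the expected number of arrivals at which the old leader disagrees with $h_0$ is at most $\delta(\Lambda b+1)$.

For the new leader we use backwards analysis (Seidel, 1993). Condition on $\omega_{t'}$ and reverse time. Each point present at time $s$ disappears at rate $1/s$. Hence the expected number of arrivals at which the new leader disagrees with $h_0$ is at most
$$\delta\max_{h\in\pi^{-1}\mathcal C}\omega_{t'}(h\ne h_0).$$
By (6), this is at most $C\delta\Lambda b$ on an event that contains $\Omega$ and is determined by $\omega_{t'}$.

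By Step 3, on $\Omega$ we need the first count only for clusters active at $t$, and the second only for clusters active at $t'$. Step 2 and (9) now give
$$\mathbb E|V|\le C(1+\delta\Lambda b)+2\,\mathbb E(|V|;\Omega^c)\le C\Lambda.$$
This is (8). ■

## 4. Proof of Theorem 1 and Theorem 2

We use the Mecke formula (Last and Penrose, 2017, Theorem 4.1). For a Poisson process $\omega$ with intensity $\lambda$, it states that
$$\mathbb E\sum_{\xi\in\omega}f(\xi,\omega)=\int\mathbb Ef(\xi,\omega+\xi)\,\lambda(d\xi).$$

Assume (1), and fix $1\le t\le2n$ and $0<u\le t$. Take a net $\mathcal N$ of $\mathcal H_\eta$ as in Subsection 3.1. For $h\in\mathcal H_\eta$, define
$$\rho_h(x)=\inf\{D(\pi h,h'):h'\in\mathcal H_\eta,\ h'(x)\ne\pi h(x)\},\qquad w_h=(\rho_h\vee u^{-1})^{-1/2}.$$
For other $h$, put $w_h=0$. Then $w_h\le\sqrt u$, and (1) gives
$$\int w_h^2\,dG\le\int_0^u\min(1,\theta/r)\,dr\le C\theta\ell.\tag{11}$$
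If $h,h'\in\mathcal H_\eta$ disagree at $x$, one of them disagrees there with $\pi h$. Hence
$$w_h(x)^{-2}\le2\,(D(h,h')\vee u^{-1}).\tag{12}$$

For an interval $J\subset[t,t+u]$, possibly a single point, put
$$V=\{A(\omega_s):s\in J\},\qquad V^z=\{A(\omega_s+z):s\in J\}.$$
The first lemma bounds the effect of one extra observation on $V$. It adapts the familiar fact that the influences of a monotone event are its first-order Fourier coefficients.

**Lemma 6** *We have*
$$\int\mathbb E\sum_{h\in V^z\triangle V}w_h(x)\,P(dz)\le\frac C{\sqrt t}\Big(\sqrt{\theta\Lambda\ell}+\Lambda\sqrt{u/t}\Big)\mathbb E|V|.$$

**Proof** Let $f_h(z)=yh(x)w_h(x)$. By (4), the members of $V^z\setminus V$ are correct on $z$, and the members of $V\setminus V^z$ err on $z$. The Mecke formula for the arrivals in $[0,t]$ therefore gives
$$\begin{aligned}\mathbb E\sum_{h\in V}\int f_h\,d(\omega_t-tP)&=t\int\mathbb E\Big[\sum_{h\in V^z}f_h(z)-\sum_{h\in V}f_h(z)\Big]P(dz)\\&=t\int\mathbb E\sum_{h\in V^z\triangle V}w_h(x)\,P(dz).\end{aligned}$$

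By Bernstein's inequality and (11), outside an event of probability $n^{-10}$,
$$\int f_h\,d(\omega_t-tP)\le C\sqrt{t\theta\Lambda\ell}+C\Lambda\sqrt u$$
for all $h\in\mathcal N$. For $h\in\mathcal H_\eta$ we have $|f_h-f_{\pi h}|\le2\sqrt u\,\mathbb 1(h\ne\pi h)$, and for other $h$ we have $f_h=0$. So on $\Omega$ the bound extends to all $h$, by (6).

Both $|V|$ and the size of $\omega_t$ are at most one plus the number of arrivals in $[0,4n]$. By the Cauchy–Schwarz inequality, the exceptional events contribute at most $C\sqrt u\,n^{-3}$ to the left-hand side of the identity. This term is absorbed because $\mathbb E|V|\ge1$. ■

The second lemma links these influences to first visits. An observation that creates a new leader is, with a probability we can bound from below, the only reason that this leader is ever visited in the window.

**Lemma 7** *Let $8\Lambda/\eta^2\le t\le2n$, $u=\delta t$ and $J=[t,t+u]$. If $\delta\theta d\ell^2\le c$, then*
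$$\mathbb E|V|\le1+C\ell\sqrt{\delta\theta d}+Cn^{-9}.$$

**Proof** For $s\in J$ and an observation $z$, put $h=A(\omega_s+z)$ and $h'=A(\omega_s)$. Let $F_{s,z}$ be the event that $h\ne A(\omega_{s'})$ for all $s'\in[t,s]$. Counting first visits by the Mecke formula gives
$$\mathbb E|V|-1=\int_J\int\mathbf P(F_{s,z})\,P(dz)\,ds.\tag{13}$$

Put $p=D(h,h')$ and $\bar p=p\vee u^{-1}$. Both $h$ and $h'$ are within one error of minimizing $e_s$. On $\Omega$, (5) therefore implies
$$h,h'\in\mathcal H_\eta,\qquad|L(h)-L(h')|\le\sqrt{\Lambda p/t}+2\Lambda/t.\tag{14}$$
Both $F_{s,z}$ and (14) are determined by the process up to time $s$. Condition on this past, and suppose that they hold.

The number of further errors of $h$ minus that of $h'$ is a walk $\Gamma$ started at zero. It has steps $\pm1$, jump rate $p$, and mean step $[L(h)-L(h')]/p$. Define an event $E_{s,z}$ as follows.

- If $pu\le1$, the walk does not jump during $(s,s+u]$.
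- If $pu>1$, its first jump occurs by time $s+1/p$ and is upwards, and $\Gamma\ge1$ from that jump until time $s+u$.

The conditional probability of $E_{s,z}$ is at least $c/\sqrt{\bar pu}$. In the first case it is at least $e^{-1}$. In the second case, (14) and $\delta\Lambda\le1/16$ bound the mean step by $1/(2\sqrt{pu})$ in absolute value. The first jump thus behaves as required with probability at least $c$. With probability at least $1/2$, it is followed by at most $m=\lceil2pu\rceil$ jumps within time $u$. By the reflection principle, a simple symmetric walk stays nonnegative for $m$ steps and ends below $2\sqrt m$ with probability at least $c/\sqrt m$. On these paths, the likelihood ratio of our walk to the symmetric one is at least $c$. This proves the stated bound.

On $E_{s,z}$, the classifier $h'$ stays ahead of $h$ for the rest of the window. Together with $F_{s,z}$, this gives $h\in V^z\setminus V$. Moreover, while $\Gamma\ge1$, $h'$ is ahead of $h$ even with $z$ added. So in both cases the time
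$$T_h=\sup\{s'\in J:A(\omega_{s'}+z)=h\}$$
satisfies
$$0\le T_h-s\le1/\bar p\le2w_h(x)^2.$$
The last inequality follows from (4) and (12).

Now fix the whole process, the point $z$, and $h\in V^z\setminus V$. Integrate $\sqrt{\bar p}$ over those $s$ for which $A(\omega_s+z)=h$ and $F_{s,z}$, (14) and $E_{s,z}$ hold. Since $\sqrt{\bar p}\le(T_h-s)^{-1/2}$, this integral is at most
$$\int_0^{2w_h(x)^2}r^{-1/2}\,dr\le3w_h(x).$$
Combining this with (13) and Lemma 6, we obtain
$$\begin{aligned}\mathbb E|V|-1&\le C\sqrt u\int\mathbb E\sum_{h\in V^z\setminus V}w_h(x)\,P(dz)+un^{-10}\\&\le C\big(\sqrt{\delta\theta\Lambda\ell}+\delta\Lambda\big)\mathbb E|V|+2n^{-9}.\end{aligned}$$
The coefficient of $\mathbb E|V|$ is at most $C\ell\sqrt{\delta\theta d}\le1/2$. Rearranging finishes the proof. ■

**Proof of Theorem 1** The expected number of leaders before time $t_0=8\Lambda/\eta^2$ is at most $1+t_0$. Take $\delta=c/(\theta d\ell^2)$, and cover $[t_0,2n]$ by at most $C\ell/\delta$ windows $[t,(1+\delta)t]$. By Lemma 7, each contributes at most $C$. Now apply (3). ■

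For the lower bound, let $M(s)$ be the set of all minimizers of $e_s$. For fixed $\delta$, the next estimate is related to the probability that a planar walk stays in a cone (Denisov and Wachtel, 2015). We need it uniformly as $\delta\to0$, and give a direct proof.

**Lemma 8** *Under Assumption A, for large $n$, uniformly in $\sqrt n\le s\le2n$ and $\ell^{-4}\le\delta\le\ell$ with $s'=(1+\delta)s\le4n$,*
$$\mathbf P\big(M(s)\cap M(s')\ne\emptyset\big)\le2\exp\big(-cK\ell\sqrt{\delta\wedge1}\big)+n^{-c}.$$

**Proof** Choose disjoint closed intervals $I_k$ centered at the $a_k^*$. Take them so small that on each, $F_0$ is Lipschitz with values in $[1/4,3/4]$, and the density of $G$ is bounded away from zero and infinity. For small $\eta$ we have $\mathcal H_\eta\subset\prod_kI_k$. On this product $D(h_a,h_b)=\sum_k|G(a_k)-G(b_k)|$, where $G$ also denotes the distribution function. So (1) holds with $\theta=2K$. Put
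$$q=\lceil s^{1/100}\rceil,\qquad m'=\lfloor s^{1/9}\rfloor,\qquad m=\lfloor s^{1/3}\rfloor.$$

*Step 1: Reduction to one threshold.* On $\Omega$, (5) and the quadratic growth of $L$ show that $M(s)$ lies in $\mathcal H_\eta$ and within $s^{-1/5}$ of $a^*$.

Suppose that some $h'\in M(s)$ has $D$-distance $p\ge q/(2s)$ from $h=A(\omega_s)$. Every $z$ on which $h$ errs and $h'$ does not would change the leader. These $z$ have probability at least $p/4$. With $t=u=s$, (12) gives $w_h\ge(2p)^{-1/2}$ on them. Lemma 6 with $J=\{s\}$ and Markov's inequality show that such an $h'$ exists with probability $O(\ell/\sqrt q)$.

On $\prod_kI_k$, the error count is a constant plus a sum of $K$ functions. The $k$-th function depends only on $a_k$ and the data in $I_k$. Let $E_k$ be the event that:

- its minimizers at time $s$ lie within $s^{-1/5}$ of $a_k^*$, in an interval of $G$-measure at most $q/s$; and
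- one of them is also a minimizer at time $s'$.

The events $E_k$ are independent, and we have shown that
$$\mathbf P\big(M(s)\cap M(s')\ne\emptyset\big)\le\prod_k\mathbf P(E_k)+n^{-c}.\tag{15}$$

*Step 2: The path after the minimum.* Fix $k$, reversing all labels if $k$ is even. Let $x_1<x_2<\cdots$ be the features in $I_k$ at time $s$, and let $S_j$ be the sum of the first $j$ labels. For a threshold in $(x_j,x_{j+1}]$, the error count is $S_j$ plus a constant. Let $j_0$ be the first minimizer of $S$, and put $B_i=S_{j_0+i}-S_{j_0}$.

By Chernoff bounds, the following hold with probability $1-O(1/n)$. Every subinterval of $I_k$ of $G$-measure $i/s$, $i\ge q$, contains between $0.99i$ and $1.01i$ features. Also, $|S_{j+m}-S_j|\le\ell\sqrt m$ whenever $x_j$ is within $2s^{-1/5}$ of $a_k^*$.

Condition on the features, on $j_0$, on $B_m$, and on the labels outside the block $j_0+1,\ldots,j_0+m$. In bounding $\mathbf P(E_k)$, we may assume that the features are regular in the above sense, that $|x_{j_0}-a_k^*|\le2s^{-1/5}$, and that $B_m\le\ell\sqrt m$. The only remaining constraint on the block is $B_i\ge0$ for $i\le m$. Since $F_0$ varies by $O(m/s)$ over the block, all admissible paths are equally likely up to a factor $\exp(O(m^2/s))=1+o(1)$.

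By reflection, the number of nonnegative paths from $x$ to $y$ in $i$ steps, when the parity is right, is
$$\sum_{w=|x-y|,\,|x-y|+2,\,\ldots,\,x+y}\frac{w+1}{i+1}\binom{i+1}{(i+w+2)/2}.\tag{16}$$
Over this range, $\sum(w+1)=(x+1)(y+1)$. For $x\le m'$ and $y\le\ell\sqrt m$, Stirling's formula now shows that the count from $x$ to $y$ in $m-m'$ steps, divided by the count from $0$ to $y$ in $m$ steps, is $(1+o(1))(x+1)2^{-m'}$, uniformly.

Hence, at the cost of a factor $1+o(1)$, we may give each nonnegative path $(B_i)_{i\le m'}$ the probability $(B_{m'}+1)2^{-m'}$. This is the Doob transform, by the function $x+1$, of simple random walk killed at $-1$. By Pitman (1975), it is also the law of $2\max_{j\le i}S'_j-S'_i$ for a simple symmetric walk $S'$.

*Step 3: The new observations.* Let $\Delta_i$ be the sum of the labels that arrive in $(s,s']$ with features in $[x_{j_0},x_{j_0+i+1})$. For $i\le m'$, we may replace these labels by independent fair signs, at a cost $O(\ell m's^{-1/5})$ in probability. Then $\Delta$ is independent of $B$. It is a symmetric walk of jump rate one, observed at times that lie in $[0.9\delta i,1.1\delta i]$ for $i\ge q^5$.

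On $E_k$, the common minimizer lies in the interval of $G$-measure $2q/s$ that starts at $x_{j_0}$. Except with probability $n^{-c}$, this interval receives at most $q^2$ new points. Comparing the common minimizer with the threshold $x_{j_0+i+1}$ then gives
$$B_i+\Delta_i\ge-q^2\qquad\text{for all }i\le m'.\tag{17}$$

*Step 4: Many chances to violate (17).* Consider the scales $i=4^rq^5$, $r\ge0$, with $4i\le m'$. Their number $T$ is at least $c\ell$. Call a scale *good* if $B_i\le C_2\sqrt i$ and $|\Delta_i|\le C_2\sqrt{\delta i}$.

Use $B_i\le3\max_{j\le i}|S'_j|$, and split $S'$ and $\Delta$ into their pieces between consecutive scales. Summing geometric series shows that
$$\sum_{\text{scales }i}\Big(\frac{B_i}{\sqrt i}+\frac{|\Delta_i|}{\sqrt{\delta i}}\Big)$$
is at most $C$ times the sum of the $2T$ normalized maximal displacements of these pieces. Those variables are independent and have uniformly bounded exponential moments. For a large universal $C_2$, at least $T/2$ scales are therefore good, except with probability $e^{-T}$.

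Condition on $(B,\Delta)$ up to a good scale $i$. By Donsker's theorem, with probability at least $c$ we have $\Delta_j\le-3\sqrt{\delta i}$ for all $j\in[2i,4i]$.

Next put $x=B_i$ and $y=\lfloor\sqrt{(\delta\wedge1)i}\rfloor$. By (16) and Stirling's formula, a simple walk from $x$ stays nonnegative for $i$ steps and ends in $[\sqrt i,2\sqrt i]$ with probability at least $c(x+1)/\sqrt i$. From there it reaches $y$ within $2i$ steps with probability at least $c$. The Doob transform multiplies the probability of these stopped paths by $(y+1)/(x+1)$. So $B$ visits $y$ during $[2i,4i]$ with probability at least $c\sqrt{\delta\wedge1}$.

If both events occur, (17) fails, because $\sqrt{\delta i}\ge q^{5/2}/\ell^2>q^2$. Applying this at successive good scales gives
$$\mathbf P(E_k)\le(1+o(1))\big(1-c\sqrt{\delta\wedge1}\big)^{T/2}+n^{-c}.$$
Inserting this bound in (15) proves the lemma. ■

**Proof of Theorem 2** The upper bound is Theorem 1 with $d=K$ and $\theta=2K$.

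For the lower bound, let $\nu(ds)=ds/s$ on $[\sqrt n,n/2]$. Call a time $s$ *typical* if
$$\ell^{-1/6}\le s^{1/3}\|a-a^*\|\le\ell^{1/6}\qquad\text{for all }a\in M(s).$$
Since (2) holds for every choice of minimizer and $U\ne0$ almost surely, $s$ is typical with probability tending to one, uniformly over this range. Hence the typical times have $\nu$-measure at least $\ell/3$ with probability tending to one.

Let $Q$ be the $\nu\otimes\nu$-measure of the pairs of typical times that share a minimizer. Any such pair $s<s'$ satisfies $s'/s\le\ell$. Lemma 8 therefore gives, for large $n$,
$$\mathbb EQ\le\ell\Big(\ell^{-4}+\int_0^\ell\big[2e^{-cK\ell\sqrt{\delta\wedge1}}+n^{-c}\big]d\delta\Big)\le\frac C{K^2\ell}.$$

With probability tending to one, the sample size lies between $1$ and $n$ throughout $[\sqrt n,n/2]$. An optimal set of $R_n^-$ classifiers then splits the typical times into at most $R_n^-$ groups, each with a common minimizer. By the Cauchy–Schwarz inequality, $(\ell/3)^2\le R_n^-Q$. Markov's inequality yields
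$$\mathbf P(R_n^-\le\varepsilon K^2\ell^3)\le\mathbf P\Big(Q\ge\frac1{9\varepsilon K^2\ell}\Big)+o(1)\le C\varepsilon+o(1).$$
Taking $\varepsilon$ to be a small universal constant gives the lower bound on $\mathbb ER_n^-$. ■

**Proof of Corollary 3** Put $\delta=\alpha/\ell^2$, with $\alpha>0$ fixed. The number of arrivals by time $s\le2n$ is $s+O_{\mathbf P}(\sqrt n)$, and $\sqrt n=o(\delta n)$.

For small $\alpha$, Lemma 7 on the window $[(1-\delta)n,(1+2\delta)n]$ gives
$$\mathbf P(W_n\le\delta n)\le CK\sqrt\alpha+o(1).$$
Lemma 8 with $s=(1+\delta)n$ gives
$$\mathbf P(W_n>3\delta n)\le2e^{-cK\sqrt\alpha}+o(1).$$
Let $\alpha\to0$ in the first bound and $\alpha\to\infty$ in the second. ■
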